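# On Separating Replicability from Differential Privacy Without Public-Key Cryptography

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy and replicability are equivalent up to polynomial factors in sample size. Bun et al. (STOC '23) show that they differ for polynomial-time algorithms, assuming rerandomizable public-key encryption. It has remained open whether public-key cryptography is required for such a separation, or whether one-way functions suffice.

We give three results. First, in the random oracle model, any one-way function yields a task that is easy under pure differential privacy, but on which no efficient algorithm repeats a correct answer with non-negligible probability. Second, there is an idealized model in which such a separation holds and key agreement is impossible. Third, for tasks whose answers are released over several rounds, one-way functions suffice in the plain model, and one-wayness is also necessary. The plain-model question for tasks with a single answer remains open.

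## 1 Introduction

A conclusion drawn from data should not depend on which sample happened to be collected. Two definitions make this precise. *Differential privacy* (Dwork et al., 2006) asks that changing one record barely changes the distribution of the output. *Replicability* (Impagliazzo et al., 2022) asks that two runs with shared coins and independent samples usually give exactly the same output.

Bun et al. (2023) prove that, for finite output spaces, either guarantee can be converted into the other with polynomially more samples. Their conversion from privacy to replicability is inefficient. They show that this is unavoidable if rerandomizable public-key encryption exists, and avoidable if all efficiently computable functions can be inverted on average. This leaves the following question, recently restated as open by Noivirt, Sorrell and Tsfadia (2026):

> *Does separating efficient privacy from efficient replicability take public-key cryptography, or are one-way functions enough?*

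We begin with the usual *batch* setting, in which an algorithm reads a sample and returns one answer.

**Theorem 1.1 (Informal).** *If one-way functions exist, then in the random oracle model there is a batch task with a polynomial-time, purely differentially private algorithm and no polynomial-time replicable algorithm.*

The construction uses only signatures and hashing. One might still suspect that every separation implicitly contains a public-key primitive. Our second result rules out a black-box argument of that kind.

**Theorem 1.2 (Informal).** *There is an oracle model in which a batch separation holds unconditionally, and every key agreement protocol can be broken with polynomially many queries.*

Finally, we remove the random oracle by letting the algorithm give several answers, each following a public random message.

**Theorem 1.3 (Informal).** *If one-way functions exist, then some interactive task has an efficient private algorithm and no efficient replicable algorithm. If all circuits can be inverted on average, then no such task exists.*

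**Interpreting the theorems.** The lower bounds allow any polynomial number of samples, and the hard distributions are efficiently samplable. They also exclude very weak replicability: two runs give the same correct answer with only negligible probability. Privacy always has its standard meaning, against unbounded observers and for all datasets. To our knowledge, no earlier super-polynomial separation avoids public-key assumptions.

**On what we do not prove.** We do not obtain a *batch* separation from one-way functions in the *plain* model. Theorem 1.1 needs a random oracle, and Theorem 1.3 needs interaction. The two halves of Theorem 1.3 also leave the usual gap between one-way functions and the failure of a universal inverter.

### 1.1 The Ideas Behind the Constructions

Each data point is a signature on a random message. We call it a *token*. Two independent samples have no token in common, and new tokens cannot be forged. Two efficient runs therefore cannot agree on a token.

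The task is to prove knowledge of some token. If the distribution of the proof hardly depends on which token was used, the task can be solved privately.

Replicability asks for more. Two runs must produce the *same* proof, and we arrange that they must then know the same token. This is possible because a statistically hiding commitment is consistent with every value, although an efficient party can open it to only one. Privacy uses the first property, and the lower bound uses the second.

### 1.2 Related Work

The statistical relationship between privacy and replicability was developed by Ghazi et al. (2021), Bun et al. (2023) and Kalavasis et al. (2023). Computational questions were studied further by Kalavasis et al. (2024) and Noivirt et al. (2026). Replicability of a sequence of answers appears in work on bandits (Esfandiari et al., 2023) and online learning (Ahmadi et al., 2024).

The closest result is the separation of Bun et al. (2023). Its data are encryptions of a bit, and a private algorithm rerandomizes one of them. A replicable algorithm would reveal whether two ciphertexts encrypt the same bit. Our lower bounds rest on unforgeability instead.

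The closest construction is due to Bun, Chen and Vadhan (2016). They use witness-indistinguishable proofs about signed records to separate *computational* from *statistical* privacy. We need statistically hiding proofs, because statistical privacy is the easy side of our separation. Signed records were used earlier by Dwork et al. (2009).

Our cryptographic tools are standard: the protocol of Blum (1986), the transform of Fiat and Shamir (1986), and extraction from oracle queries (Pass, 2003). The tension between proving knowledge and reusing coins is familiar from resettable zero knowledge (Canetti et al., 2000).

## 2 Technical Overview

We first give the definitions, and then three tools shared by the constructions. The security parameter is $n$, and all lengths are polynomial in $n$. "Efficient" means probabilistic polynomial time. Inequalities are asserted for sufficiently large $n$.

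### 2.1 Statistical Tasks

A *$t$-round task* specifies a family of distributions and, for each distribution $D$ in the family, a set of valid transcripts. An algorithm receives $S\sim D^m$. In round $j$ it receives a public message $c_j$ and returns a reply $y_j$. Messages and replies have fixed lengths.

The algorithm *solves* the task with failure probability $\beta$ if, for every $D$ in the family and uniformly random messages, the transcript is valid with probability at least $1-\beta$. A *batch* task has one reply and no message.

### 2.2 Privacy and Replicability

An *analyst* is any strategy, possibly unbounded, for choosing the messages adaptively. An algorithm is *$(\varepsilon,\delta)$-private* if for every analyst, all datasets $S,S'$ differing in one entry, and every set $E$ of transcripts,
$$\Pr[E\mid S]\le e^{\varepsilon}\Pr[E\mid S']+\delta .$$

Write $R(S,c;\omega)$ for the replies of $R$ on sample $S$, messages $c$ and coins $\omega$. We call $R$ *$\rho$-replicable* if for every $D$ and $c$,
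$$\Pr_{S,S'\sim D^m,\ \omega}\big[R(S,c;\omega)=R(S',c;\omega)\big]\ge 1-\rho .$$

### 2.3 Computational Separations

**Definition 2.1.** A task is a *separation* if both conditions below hold.

- For every inverse polynomial $\varepsilon\le 1$, an efficient $(\varepsilon,\delta)$-private algorithm solves it, with negligible $\delta$ and negligible failure probability.
- One can efficiently generate a sampler for a random member $D$ of the family so that, for every efficient $R$ using polynomially many samples,
$$\mathrm{agree}(R):=\Pr_{D,S,S',c,\omega}\big[R(S,c;\omega)=R(S',c;\omega)\text{ and the transcript is valid}\big]$$
is negligible.

The separation is *pure* if $\delta=0$. In an oracle model, the first condition must hold for all but a negligible fraction of oracles. The probability in the second condition then includes the oracle, which the two runs share.

A $\rho$-replicable algorithm with failure probability $\beta$ has $\mathrm{agree}(R)\ge1-\rho-\beta$. A separation therefore excludes all efficient algorithms with $\rho+\beta\le 1-1/\mathrm{poly}(n)$.

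### 2.4 Tokens

One-way functions yield, by a black-box construction, signatures that are existentially unforgeable under chosen-message attack (Rompel, 1990). Fix such a scheme for $n$-bit messages, with stateless signing, perfect correctness, deterministic verification and $K$-bit verification keys.

A *token* for $vk$ is a message together with a signature on it that verifies under $vk$. In all our tasks, the family consists of the distributions supported on
$$\{(vk,w): w\text{ is a token for }vk\}$$
for a single $vk$. To generate a hard member $D$, generate a key pair. A draw from $D$ is then obtained by signing a uniformly random message.

**Lemma 2.2.** *For every efficient $E$ and polynomial $m$, the probability that $E(S;\omega)$ and $E(S';\omega)$ output the same token for $vk$ is negligible. The two runs may share an oracle, provided that a forger can simulate it for one run.*

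*Proof.* Except with probability $m^22^{-n}$, no message occurs in both $S$ and $S'$. A common token then has a message that is missing from at least one sample. By symmetry, the probability in question is at most $m^22^{-n}+2\phi$, where $\phi$ is the probability that $E(S;\omega)$ outputs a token whose message is not in $S$. A forger can produce $S$ with $m$ signing queries and run $E$, so $\phi$ is negligible. ∎

### 2.5 Proving Knowledge of a Token

We recall the combinatorial part of Blum's protocol. The standard NP-completeness reductions map $vk$ to a directed graph $\Gamma$. Tokens can be efficiently converted into Hamiltonian cycles of $\Gamma$, and Hamiltonian cycles into tokens.

A prover holding a token picks a uniform permutation $\pi$ of the vertices. It forms a string $u\in\{0,1\}^L$ listing $\pi$ and the adjacency matrix of $\pi(\Gamma)$. On a challenge bit $e$, it reveals a set of positions $I$ and the bits $u_I$.

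- If $e=0$, then $I=[L]$. The response is *accepted* if $u$ has the form $(\pi,\pi(\Gamma))$.
- If $e=1$, then $I$ is the set of matrix positions of the permuted cycle. The response is *accepted* if these positions form a Hamiltonian cycle and all hold the value 1.

We use two properties.

**(P1)** For each $e$, the response is accepted, and the distribution of $(I,u_I)$ does not depend on the token. For $e=1$, this holds because the permuted cycle is a uniform Hamiltonian cycle on the vertex set.

**(P2)** Given a string $u$ accepted for $e=0$, and a set $I$ with $(I,u_I)$ accepted for $e=1$, one can compute a token in deterministic polynomial time. Indeed, applying $\pi^{-1}$ to $I$ gives a Hamiltonian cycle of $\Gamma$.

### 2.6 From Anonymous Provers to Private Algorithms

A *prover* $\Pi(vk,w)$ is an efficient algorithm that takes a key and a token and produces the replies of a task. Let $\Lambda$ be the total length of these replies. Call $\Pi$ *$(\varepsilon,\delta)$-anonymous* if for every $vk\in\{0,1\}^K$, all tokens $w,w'$ for $vk$, every analyst and every set $E$ of transcripts,
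$$\Pr[E\mid w]\le e^{\varepsilon}\Pr[E\mid w']+\delta .$$

**Lemma 2.3.** *Let $\varepsilon\le 1$. Suppose that $\Pi$ is $(\varepsilon/4,\delta)$-anonymous and always produces a transcript that is valid for its key. Then an $(\varepsilon,\delta)$-private algorithm solves the task in time $\mathrm{poly}(n,1/\varepsilon)$, with failure probability at most $2e^{-n}$.*

*Proof.* Take $m=2+\lceil(8K/\varepsilon)(\Lambda+n+\ln(8K/\varepsilon))\rceil$ samples. Define
$$a(0)=0,\qquad a(N)=\frac1{1+e^{\varepsilon(m/2-N)/4}}\quad(N\ge1).$$

> **Algorithm 1**
> 1. Choose a key $v$ one bit at a time. Set each bit to $b$ with probability proportional to $\exp(\varepsilon N_b/(8K))$, where $N_b$ counts the samples whose key has $b$ in that position.
> 2. Let $N$ be the number of samples that contain a token for $v$.
> 3. With probability $a(N)$, run $\Pi$ with $v$ and the first such token. Otherwise give uniformly random replies.

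*Correctness.* For a distribution in the family, Step 1 returns $vk$ except with probability $Ke^{-\varepsilon m/(8K)}\le e^{-n}$. In that case $N=m$, and $1-a(m)\le e^{-\varepsilon m/8}\le e^{-n}$.

*Privacy.* Changing one sample changes the probability of each bit in Step 1 by a factor of at most $e^{\varepsilon/(4K)}$. Hence Step 1 is $(\varepsilon/4,0)$-private.

Fix $v$ and a deterministic analyst. Neighboring datasets have counts $N,N'$ that differ by at most one.

- If $N,N'\ge1$, both $a$ and $1-a$ change by a factor of at most $e^{\varepsilon/4}$. With anonymity, this shows that Step 3 satisfies the privacy inequality with parameters $(\varepsilon/2,\delta)$.
- If $\{N,N'\}=\{0,1\}$, note that $a(1)\le e^{-\varepsilon(m-2)/8}\le(\varepsilon/8)2^{-\Lambda}$. Each reply sequence has probability $2^{-\Lambda}$ for count 0. For count 1, its probability lies in $(1\pm\varepsilon/8)2^{-\Lambda}$.
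- If $N=N'=0$, the two distributions coincide.

Summing over $v$ gives $(3\varepsilon/4,\delta)$-privacy. ∎

We treat uniform permutations and the probabilities in Algorithm 1 as exactly samplable. Polynomially many fair coins realize them with exponentially small relative error, which the remaining $\varepsilon/4$ absorbs.

## 3 Batch Separation

### 3.1 Construction of the Task

We use two independent random functions, which can be derived from one random oracle:
$$H:\{0,1\}\times\{0,1\}^{4n}\to\{0,1\}^n,\qquad H':(\{0,1\}^n)^{n\times L}\to\{0,1\}^n .$$
The signature scheme uses neither of them.

An answer consists of an array $z=(z_{ij})_{i\in[n],j\in[L]}$ of $n$-bit strings, sets $I_1,\dots,I_n\subseteq[L]$, and a pair $(u_{ij},r_{ij})$ for each $j\in I_i$. It is encoded canonically at a fixed length. Put $e=H'(z)$. The answer is *valid* for $vk$ if for every $i$:

- $H(u_{ij},r_{ij})=z_{ij}$ for all $j\in I_i$;
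- $(I_i,(u_{ij})_{j\in I_i})$ is accepted for the challenge $e_i$ and the graph of $vk$.

**Theorem 3.1 (Batch separation).** *If one-way functions exist, this task is a pure separation in the random oracle model.*

*Proof.* Combine Theorems 3.2 and 3.3 below. ∎

### 3.2 An Efficient Private Algorithm

**Theorem 3.2.** *For all but a negligible fraction of oracles and every inverse polynomial $\varepsilon\le1$, an efficient $(\varepsilon,0)$-private algorithm solves the task with failure probability at most $2e^{-n}$.*

*Proof.* The prover prepares $n$ independent strings $u_1,\dots,u_n$ as in Section 2.5. It sets $z_{ij}=H(u_{ij},r_{ij})$ for uniform $r_{ij}$, computes $e=H'(z)$, and opens the positions required by each $e_i$. Its answer is always valid. By Lemma 2.3, it remains to prove anonymity.

Call $H$ *balanced* if
$$\Pr_r[H(b,r)=x]\in(1\pm2^{-n})2^{-n}\qquad\text{for all }b\in\{0,1\},\ x\in\{0,1\}^n. \tag{1}$$
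Each preimage count is binomial with mean $2^{3n}$. By Chernoff and union bounds, (1) fails with probability at most $2^{n+2}\exp(-2^n/3)$.

Fix a balanced $H$, any $H'$, and a valid answer $y$. This answer determines $z$ and hence $e$. Suppose it opens $s$ positions. The probability that the prover outputs $y$ is a product of three factors.

1. The probability that $u_1,\dots,u_n$ give the specified responses to the fixed challenges $e_1,\dots,e_n$. By (P1), this does not depend on the token.
2. The probability $2^{-4ns}$ of choosing the specified strings $r_{ij}$ at the opened positions.
3. The conditional probability that all unopened positions hash to the specified $z_{ij}$. Whatever the unopened bits are, (1) places this between $((1-2^{-n})2^{-n})^{nL-s}$ and $((1+2^{-n})2^{-n})^{nL-s}$.

Changing the token therefore changes the probability of $y$ by a factor of at most
$$\left(\frac{1+2^{-n}}{1-2^{-n}}\right)^{nL}\le e^{\varepsilon/4}.$$
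Invalid answers have probability zero under every token. ∎

### 3.3 Hardness for Replicable Algorithms

**Theorem 3.3.** *If the signature scheme is secure, then $\mathrm{agree}(R)$ is negligible for every efficient oracle algorithm $R$.*

*Proof.* We may assume that $R$ makes, before halting, all oracle queries needed to check its own answer. Let $q$ bound its number of queries.

At any moment of a run, and for any array $z$, define the *recorded bit* at $(i,j)$ as follows. If the run has made a query with $H(b,r)=z_{ij}$, record the bit $b$ of the first such query. Otherwise record nothing. Row $i$ is *complete* if all its $L$ bits are recorded and form a string accepted for challenge 0.

The extractor $E(S;\omega)$ runs $R(S;\omega)$ and examines its answer. It finds the first complete row with $e_i=1$, and applies (P2) to the recorded string and $I_i$. We show that two runs with the same valid answer almost always extract the same token.

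Consider four bad events for the pair of runs.

- **(B1)** Two distinct $H$-queries, from either run, have the same answer.
- **(B2)** Within one run, a new $H$-query returns an entry of an array that the run has already submitted to $H'$.
- **(B3)** Within one run, a new query $H'(z)$ returns exactly the indicator vector of the rows of $z$ that are incomplete at that moment.
- **(B4)** An entry of the array output by one run is the answer to an $H$-query made only by the other run.

Event (B1) has probability at most $4q^22^{-n}$. Each run, considered alone, sees an oracle independent of its inputs. So (B2) has probability at most $2q^2nL2^{-n}$, and (B3) at most $2q2^{-n}$.

For (B4), execute one run first, which fixes its output. Every query of the other run that the first did not make receives a fresh uniform answer. Applying this in both orders gives the bound $2qnL2^{-n}$.

Suppose that no bad event occurs and that both runs output the same valid answer, with array $z$ and challenge $e$.

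*Each run extracts a token.* The run has queried every opened pair. Since (B1) does not occur, its recorded bits agree with the opened bits. Thus every row with $e_i=0$ is complete at the end of the run.

Since (B2) does not occur, the recorded bits of $z$ have not changed since the run first queried $H'(z)$. If every row with $e_i=1$ were incomplete, then $e$ would be the indicator vector in (B3). So some row with $e_i=1$ is complete, and (P2) applies to it.

*The two tokens are equal.* Since (B4) does not occur, every $H$-query whose answer is an entry of $z$ was made by both runs. Since (B1) does not occur, each entry has at most one such query. The two runs therefore record the same bits. The extracted token is a deterministic function of these bits, the key and the common answer.

It follows that
$$\mathrm{agree}(R)\le\Pr[\text{both runs of }E\text{ output the same token}]+O(q^2nL2^{-n}).$$
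A forger can simulate $H$ and $H'$ by lazy sampling, so Lemma 2.2 completes the proof. ∎

## 4 A Separation Without Key Agreement

In this section, "efficient" adversaries may compute without limit but make only polynomially many oracle queries. All parties use the oracle for the same security parameter $n$.

### 4.1 The Oracle and the Task

Let $f$ be a random function, and build the signature scheme from $f$. A random function is one-way against polynomially many queries, and the signature construction is black-box. The scheme is therefore unconditionally secure in this model.

Let $G$ and $F$ be further independent random functions, with $n$-bit and $2n$-bit outputs respectively. For $r\in\{0,1\}^{4n}$, define
$$P(vk,w,r)=\begin{cases}F\big(vk,G(vk,w,r)\big)&\text{if }w\text{ is a token for }vk,\\ \bot&\text{otherwise.}\end{cases}$$
Parties can query $f$ and $P$, but not $F$ or $G$. A query to $P$ is *legal* if its answer is not $\bot$. The batch task is to output an element of the image of $F(vk,\cdot)$.

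We use the following sharpening of a theorem of Impagliazzo and Rudich (1989).

**Lemma 4.1 (Barak and Mahmoody, 2009).** *Suppose that two parties with independent private coins communicate in public, make at most $q$ queries each to a random oracle, and output the same key with probability $\alpha$. For every $\gamma>0$, an eavesdropper making $\mathrm{poly}(q/\gamma)$ queries guesses the second party's key with probability at least $\alpha-\gamma$.*

**Theorem 4.2.** *Relative to $(f,P)$, the task above is a pure separation. Moreover, consider any polynomial-query key agreement protocol with agreement probability $\alpha$. For every inverse polynomial $\gamma$, a polynomial-query eavesdropper guesses the key with probability at least $\alpha-\gamma-\mathrm{negl}(n)$.*

*Proof.* *Privacy.* The prover returns $P(vk,w,r)$ for uniform $r$, which is always valid. Apply the Chernoff bound used for (1), with a union bound over the $2^{\mathrm{poly}(n)}$ triples $(vk,w,x)$. Except with negligible probability,
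$$\Pr_r[G(vk,w,r)=x]\in(1\pm2^{-n})2^{-n}\quad\text{for all }vk,w,x .$$
Applying $F(vk,\cdot)$ preserves the resulting bound on probability ratios. So the prover is $(\varepsilon/4,0)$-anonymous, and Lemma 2.3 applies.

*Hardness.* Let $R$ make $q$ queries. Suppose that a run outputs a string that none of its queries $P(vk,\cdot,\cdot)$ returned. Condition on $f$, $G$, the run's inputs and coins, and the entries of $F$ it has seen. The remaining entries of $F(vk,\cdot)$ are uniform, and there are at most $2^n$ of them. So the string is valid with probability at most $2^n\cdot2^{-2n}=2^{-n}$.

Across both runs, two distinct legal queries have the same answer with probability at most $4q^22^{-n}$. Outside these negligible events, two runs with the same valid output obtained it from the same query $(vk,w,r)$.

Let $E$ run $R$ and return the token in the query that produced its output. A forger with access to $f$ can simulate $P$ by lazily sampling $F$ and $G$. Lemma 2.2 now shows that $\mathrm{agree}(R)$ is negligible.

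*No key agreement.* Let $P^\circ$ answer legal queries with $F^\circ(vk,w,r)$, where $F^\circ$ is a random function with $2n$-bit outputs, and all other queries with $\bot$. Until two distinct legal queries collide under $G$, the oracle $P$ also gives independent uniform answers. Replacing $P$ by $P^\circ$ therefore changes any experiment with $Q$ queries by at most $Q^22^{-n}$ in total variation.

With $P^\circ$, the protocol is a polynomial-query protocol for the random oracle $(f,F^\circ)$. Take the eavesdropper from Lemma 4.1. Its legal queries to $F^\circ$ can be answered using $P^\circ$. Its other queries to $F^\circ$ can be answered from a private random table, because the honest parties never read those entries.

The eavesdropper thus needs only $(f,P^\circ)$. Switching the entire experiment back to $P$ changes its success probability negligibly. ∎

## 5 Interactive Separation in the Plain Model

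### 5.1 Construction of the Task

**Lemma 5.1 (Haitner et al., 2009).** *If one-way functions exist, there is an efficient interactive bit commitment scheme with the following properties.*

- *The honest receiver's messages are uniformly random strings.*
- *An opening is a single message, checked against the transcript. Honest openings always pass.*
- *For every receiver, even an unbounded one, the views of commitments to 0 and to 1 are within a negligible total variation distance $\nu$.*
- *No efficient sender interacting with the honest receiver produces valid openings to both bits, except with negligible probability.*

The task has $n$ consecutive stages. In stage $i$, the algorithm commits to $L$ bits, one after another, with the public messages playing the receiver. It then receives a challenge bit $e_i$ and opens a set $I_i$ of these commitments. A transcript is *valid* for $vk$ if all openings pass and every stage gives a response accepted for $e_i$.

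**Theorem 5.2 (Interactive separation).** *If one-way functions exist, this task is a separation.*

*Proof.* Combine Theorems 5.3 and 5.4 below. ∎

### 5.2 An Efficient Private Algorithm

**Theorem 5.3.** *For every inverse polynomial $\varepsilon\le1$, an efficient $(\varepsilon,2nL\nu)$-private algorithm solves the task with failure probability at most $2e^{-n}$.*

*Proof.* In each stage, the prover commits to a fresh string $u$ from Section 2.5 and answers honestly. Its transcript is always valid. We compare one stage under two tokens, against an arbitrary analyst.

Fix $e\in\{0,1\}$. Consider the experiment in which the prover answers challenge $e$ regardless of the bit that the analyst sends. By (P1), we can couple the two provers so that they have the same $(I,u_I)$.

Condition on their strings and on $I$, and change the unopened bits one at a time. Each change costs at most $\nu$, since an unbounded receiver can simulate everything else. The two experiments are therefore within distance $L\nu$.

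On the event that the analyst sends $e$, this experiment coincides with the real stage. Summing over both values of $e$ bounds the distance between the real stages by $2L\nu$.

Stages use independent coins, and the bound holds after any history. So the prover is $(0,2nL\nu)$-anonymous, and Lemma 2.3 applies. ∎

### 5.3 Hardness for Replicable Algorithms

**Theorem 5.4.** *If the signature and commitment schemes are secure, then $\mathrm{agree}(R)$ is negligible for every efficient $R$.*

*Proof.* Let $W$ be the event that the two runs give the same valid transcript, and put $p=\Pr[W]$. Assume $p\ge2^{-n}$. Let $h_i$ consist of the keys, $S$, $S'$, $\omega$ and all public messages before $e_i$. Define
$$p_b(h_i)=\Pr[W\mid h_i,\ e_i=b].$$

Call the bit with the larger $p_b(h_i)$ *favored*, breaking ties toward 0. All $n$ challenges are favored with probability exactly $2^{-n}$. Hence
$$p\le2^{-n}+\frac12\sum_{i=1}^n\math{E}\big[\min(p_0(h_i),p_1(h_i))\big]\le2^{-n}+\frac12\sum_{i=1}^n\mathbb E\sqrt{p_0(h_i)p_1(h_i)} .$$
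By Jensen's inequality, for a uniform $i\in[n]$,
$$\mathbb E\big[p_0(h_i)p_1(h_i)\big]\ge\frac{4(p-2^{-n})^2}{n^2}. \tag{2}$$

Define an extractor $E$ whose shared coins specify $\omega$, a uniform $i$, and two message sequences $c^0,c^1$. The sequences have a common uniform prefix before $e_i$. Sequence $c^b$ has $e_i=b$, and the two suffixes are independent and uniform.

On sample $S$, the extractor computes $R(S,c^0;\omega)$ and $R(S,c^1;\omega)$. These transcripts contain the same commitments in stage $i$. If both are valid and their stage-$i$ openings are consistent, it outputs the token given by (P2).

Valid but inconsistent openings occur with negligible probability. To see this, consider a cheating sender that generates the keys and $S$ itself, and picks $i\in[n]$ and $j\in[L]$ at random. It relays commitment $j$ of stage $i$ to the honest receiver, and then computes both continuations. The receiver's messages are uniform, so this simulates $E$ exactly. The sender breaks binding with at least $1/L$ times the probability of an inconsistency.

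The left side of (2) is the probability that $W$ holds for both $c^0$ and $c^1$. On that event, $E$ sees the same pair of valid transcripts on $S$ as on $S'$. Unless the openings are inconsistent, it outputs the same token in both runs. By Lemma 2.2, the left side of (2) is negligible, and so is $p$. ∎

### 5.4 One-Wayness Is Necessary

Say that *circuits can be inverted on average* if there is an efficient algorithm that, for every circuit $C$ and integer $k$, given $(C,1^k,C(r))$ for uniform $r$, finds a preimage with probability at least $1-1/k$. The next theorem extends the conversion of Bun et al. (2023) to interactive tasks.

**Theorem 5.5.** *Suppose that circuits can be inverted on average. Let an efficient $(1,\delta)$-private algorithm, with $\delta$ negligible, solve a $t$-round task with failure probability $\beta$. Then for every inverse polynomial $\rho$, an efficient $\rho$-replicable algorithm solves the task with failure probability at most $\beta+\rho$.*

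*Proof.* See Appendix A. ∎

## 6 Conclusion

A private algorithm can hide which record it used, even though producing the output efficiently commits it to one particular record. Two runs on disjoint data then cannot produce the same output. This separates privacy from replicability using only signatures and commitments, and it persists in a model without key agreement.

**Future work.** The remaining case is a batch separation from one-way functions without a random oracle. Our proof relies on observing hash queries or on rewinding between replies, and a plain batch task offers neither. It would also be useful to obtain a separation of this kind for a natural learning problem.

## References

- S. Ahmadi, S. Bhandari, A. Blum. Replicable online learning. Preprint, 2024.
- B. Barak, M. Mahmoody. Merkle puzzles are optimal. CRYPTO 2009.
- M. Blum. How to prove a theorem so no one else can claim it. ICM 1986.
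- M. Bun, Y.-H. Chen, S. Vadhan. Separating computational and statistical differential privacy in the client-server model. TCC 2016-B.
- M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.
- R. Canetti, O. Goldreich, S. Goldwasser, S. Micali. Resettable zero-knowledge. STOC 2000.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
- H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, G. Velegkas. Replicable bandits. ICLR 2023.
- A. Fiat, A. Shamir. How to prove yourself. CRYPTO 1986.
- B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS 2021.
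- I. Haitner, M.-H. Nguyen, S. J. Ong, O. Reingold, S. Vadhan. Statistically hiding commitments and statistical zero-knowledge arguments from any one-way function. SIAM J. Comput., 2009.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.
- R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS 1989.
- R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.
- A. Kalavasis, A. Karbasi, S. Moran, G. Velegkas. Statistical indistinguishability of learning algorithms. ICML 2023.
- A. Kalavasis, A. Karbasi, G. Velegkas, F. Zhou. On the computational landscape of replicable learning. NeurIPS 2024.
- M. Noivirt, J. Sorrell, E. Tsfadia. Computationally efficient replicable learning of parities and applications. arXiv:2602.09499, 2026.
- R. Pass. On deniability in the common reference string and random oracle model. CRYPTO 2003.
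- J. Rompel. One-way functions are necessary and sufficient for secure signatures. STOC 1990.

## A Proof of Theorem 5.5

We identify a circuit with its output distribution on a uniform input. If circuits can be inverted on average, the following two efficient procedures exist.

- **Distributional inversion** (Impagliazzo and Luby, 1989). Given $(C,1^k,C(r))$, it returns $r'$ such that $(r',C(r))$ and $(r,C(r))$ are within total variation distance $1/k$.
- **Correlated sampling** (Bun et al., 2023). The distribution of $\mathrm{CS}(C,1^k;\omega)$ is within $1/k$ of $C$. For circuits $C,C'$ with the same input and output lengths,
$$\Pr_\omega\big[\mathrm{CS}(C,1^k;\omega)\ne\mathrm{CS}(C',1^k;\omega)\big]=O\big(\mathrm{TV}(C,C')+1/k\big).$$

**Independent samples give close distributions.** Let the private algorithm $A$ use $m$ samples. Take $M=m/\gamma$ samples, where $1/\gamma\ge2$ is a power of two, and split them into $m$ equal blocks. Let $A'$ choose one uniform entry from each block and run $A$ on these entries. It has the same failure probability as $A$.

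Fix the messages $c$, and let $P_S$ be the distribution of the replies of $A'$ on $S$. For an index $i\in[M]$, write
$$P_S=(1-\gamma)P^-+\gamma P^+,$$
where $P^+$ conditions on choosing entry $i$ and $P^-$ on not choosing it. The distribution $P^-$ does not depend on entry $i$.

Couple the choices in the other blocks. Privacy then gives $P^+\le eP^-+\Delta$ pointwise, for a nonnegative function $\Delta$ of total mass at most $\delta$. Thus
$$(1-\gamma)P^-\le P_S\le(1+2\gamma)P^-+\gamma\Delta .$$
It follows that $|\sqrt{P_S}-\sqrt{P^-}|\le\gamma\sqrt{P^-}+\sqrt{\gamma\Delta}$ pointwise, and so
$$\big\|\sqrt{P_S}-\sqrt{P^-}\big\|_2^2\le2\gamma^2+2\gamma\delta .$$

The Efron–Stein inequality states that $\mathrm{Var}(Z)\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z$ is a function of independent variables and $Z_i$ does not depend on the $i$th. Apply it to $Z=\sqrt{P_S(y)}$ and sum over $y$. For independent $S,S'\sim D^M$, this gives
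$$\mathbb E\big\|\sqrt{P_S}-\sqrt{P_{S'}}\big\|_2^2\le4M(\gamma^2+\gamma\delta)=4m(\gamma+\delta).$$
By Cauchy–Schwarz, total variation is at most this $\ell_2$ distance. Therefore, for every $D$,
$$\mathbb E\,\mathrm{TV}(P_S,P_{S'})\le\eta:=2\sqrt{m(\gamma+\delta)}. \tag{3}$$

**Sampling one round at a time.** Suppose that the replies so far are $h=(y_1,\dots,y_{j-1})$. Let $B_j$ be the circuit mapping the coins of $A'$ to its first $j-1$ replies, on sample $S$ and messages $c_1,\dots,c_{j-1}$.

Let $C_j$ be the circuit that uses its input as coins to distributionally invert $B_j$ at $h$. It then runs $A'$ with the recovered coins on $c_1,\dots,c_j$, and outputs the $j$th reply. Pad these circuits so that their input lengths do not depend on $S$ or $h$. The replicable algorithm replies with $\mathrm{CS}(C_j,1^k;\omega_j)$, using fresh shared coins $\omega_j$.

Let $Q_S$ be the distribution of its replies. If the prefix $h$ is distributed as under $P_S$, one step extends it with total variation error at most $2/k$. Induction on $j$ gives
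$$\mathrm{TV}(Q_S,P_S)\le2t/k. \tag{4}$$
Hence the failure probability is at most $\beta+2t/k$.

**Replicability.** Fix $S$ and $S'$. The probability that both runs reach a prefix $h$ is at most $Q_S(h)$. So the probability that their first disagreement occurs in round $j$ is
$$O\Big(\frac1k+\sum_hQ_S(h)\,\mathrm{TV}\big(Q_S(y_j\mid h),\,Q_{S'}(y_j\mid h)\big)\Big).$$
By the triangle inequality, the sum is at most $2\,\mathrm{TV}(Q_S,Q_{S'})$.

Sum over the rounds, average over $S$ and $S'$, and apply (3) and (4). The two runs disagree with probability $O(t\eta+t^2/k)$. Since $\delta$ is negligible, sufficiently large polynomials $k$ and $1/\gamma$ make both this quantity and $2t/k$ at most $\rho$. ∎
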